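# Lossless Parameter Freezing in VQE: Optimal Masks and a Threshold for Random Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter freezing reduces the measurement cost of the variational quantum eigensolver (VQE) by leaving some angles at their initial values. We study when freezing is *lossless*, meaning that the other angles can still prepare, exactly, every state of a shallower ansatz. Our setting is the $L$-layer RX–RY–CZ ansatz on a connected $N$-qubit graph of bounded degree. We bound the smallest lossless mask from above and below by the number of qubits whose removal breaks the graph into pieces of size $\Theta(\log L)$. For large $L\le 2^{N/10}$, the optimal trainable fraction is $\Theta(1)$ on expanders. On $d$-dimensional grids it is $\Theta((\log L)^{-1/d})$, for target depths up to $L/(\log L)^{1/d}$. The upper bound holds for every initialization. The lower bound holds for almost every initialization, even if the mask depends on it. Random masks behave differently when $2\ln N\le L\le 2^N$. With high probability, a small constant fraction of the angles can be frozen at random, at arbitrary values, at the cost of a small fraction of the depth. If only a small constant fraction is trainable, then with high probability some mask-dependent initialization pins almost all output qubits. On grids, structured masks that work for every initialization therefore beat random ones by an unbounded factor. All results concern reachable states, and not the convergence of an optimizer.

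## 1 Introduction

VQE estimates ground-state energies by tuning the angles of a quantum circuit. Under the parameter-shift rule, every trainable angle adds two circuit evaluations to each gradient step. This cost has motivated methods that stop updating some of the angles. A recent example is TITAN [1], which predicts from the Hamiltonian and the ansatz which angles to freeze. The prediction does not use the initial values. It is tested under Gaussian, zero and uniform initializations, with random freezing as the control.

A frozen gate stays in the circuit, and the trainable gates have to compensate for it. Experiments on small systems cannot show whether this remains possible as the circuit grows. Two questions are left open: *how many angles can be frozen a priori without losing the target states, and does it matter which ones?*

We answer both for exact state preparation with the hardware-efficient ansatz. Our first contribution determines the size of the optimal mask, up to constant factors on grids and expanders (Theorem 1). The answer is governed by the connectivity graph. A simple mask that ignores the Hamiltonian and the initial values matches a lower bound that allows the use of both.

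Our second contribution is a deterministic guarantee for arbitrary masks (Theorem 2). The depth lost to freezing is at most ten times the largest number of frozen locations on one causal path, however many angles are frozen in total.

Our final contribution is a threshold theorem for random masks (Theorem 3). When the mask must work for every initialization, random freezing has a safe phase and a jammed phase. The boundary between them stays away from both $0$ and $1$ as the circuit grows. On grids, structured masks remain safe deep inside the jammed phase. This gives a rigorous form of the advantage over random freezing that TITAN reports empirically.

## 2 Background and Related Works

**Ansatz.** Let $G$ be a connected graph on $N\ge3$ qubits with maximum degree at most $\Delta$. Write $\mathcal N[B]$ for a vertex set $B$ together with its neighbours, and $\mathrm{CZ}$ for the product of the controlled-$Z$ gates on all edges. For even $L\ge 2$, define

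$$
U_L(\boldsymbol\theta)=\prod_{l=L}^{1}\Big(\mathrm{CZ}\bigotimes_x \mathrm{RY}(\theta_{l,x,2})\,\mathrm{RX}(\theta_{l,x,1})\Big),\qquad \psi_L(\boldsymbol\theta)=U_L(\boldsymbol\theta)|0\rangle^{\otimes N}.
$$

There are $P=2NL$ angles. A final layer of fixed single-qubit gates, as in [1], can be absorbed into the Hamiltonian. The target depth $D$ is always even, with $2\le D\le L$. Implicit constants may depend on $\Delta$.

**Masks.** A mask is the set $S\subseteq[P]$ of trainable angles. For an initialization $\boldsymbol\omega\in\mathbb R^P$, let

$$
\Theta(S,\boldsymbol\omega)=\{\boldsymbol\theta:\theta_j=\omega_j\text{ for all }j\notin S\}.
$$

The mask is *$D$-lossless at $\boldsymbol\omega$* if every state $\psi_D(\boldsymbol\varphi)$ equals, up to a phase, some $\psi_L(\boldsymbol\theta)$ with $\boldsymbol\theta\in\Theta(S,\boldsymbol\omega)$. It is *$D$-safe* if it is $D$-lossless at every $\boldsymbol\omega$. With a $D$-safe mask, the best attainable energy of every Hamiltonian is at most that of the unfrozen depth-$D$ ansatz.

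**Related works.** Three lines of research are relevant.

(i) *Freezing and initialization.* TITAN [1], QAdaPrune [2] and WSBD [3] select angles from training information. Ref. [4] gives conditions under which parameters stay exactly constant during training. Gaussian initialization [5] controls the gradients at the start of training. These works do not determine how small a lossless mask can be. Identity-block initialization [6] cancels random gates by their inverses at positions chosen by the designer. Theorem 2 achieves such a cancellation when the positions are arbitrary.

(ii) *Complexity of random circuits.* Haferkamp et al. [7] proved linear growth of exact circuit complexity by counting dimensions. Li [8] observed that the reachable set must gain dimension unless it is already invariant, and our lower bound builds on this observation. Recent works obtain constant spectral gaps [9], optimal design depths [10] and almost linear robust complexity growth [11]. They study circuits whose gates are all random. Here some gates are chosen after the others are seen, so we must control every component of the solution set, including the degenerate ones.

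(iii) *Percolation.* Percolation governs a complexity transition in monitored circuits [12]. Our circuits contain no measurements. We use heaps of pieces [13] for the safe phase, and the connectivity of minimal cuts [14] for the jammed phase.

## 3 Which Parameters Can Be Frozen

### 3.1 Optimal Masks

Let $f(w)$ be the smallest fraction of the vertices of $G$ whose removal leaves only components with at most $w$ vertices.

**Theorem 1** (Optimal Masks).

(a) *There is $L_0=L_0(\Delta)$ such that, for $L_0\le L\le 2^N$ and every $D$, some $D$-safe mask satisfies*

$$
|S|\le f\big(\lfloor\tfrac14\log_2L\rfloor\big)\,P+2N(D+\sqrt L).
$$

(b) *Let $\mathcal T$ be a $g$-dimensional subspace of the $N$-qubit Hilbert space. For Lebesgue-almost every $\boldsymbol\omega$, every $\boldsymbol\theta$ with $\psi_L(\boldsymbol\theta)\in\mathcal T$ differs from $\boldsymbol\omega$ in at least*

$$
\frac{f(\lceil4\log_2L\rceil)}{40(\Delta^2+1)}\,P-N-g
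$$

*coordinates.*

The proof is in Appendix B. In part (b), $\mathcal T$ can be the ground space of any Hamiltonian, and $\boldsymbol\omega$ can be uniform or Gaussian with any positive variance. The bound counts every angle that ends up changed. It therefore also covers adaptive schemes that freeze and reactivate angles during training.

**Corollary 1.** *Let $L\le2^{N/10}$ be sufficiently large. The smallest $D$-safe mask has size*

- *$\Theta(P/(\log L)^{1/d})$ on the cubic grid of fixed dimension $d$, if $D\le L/(\log L)^{1/d}$;*
- *$\Theta(P)$ on graphs whose edge expansion is at least a fixed positive constant.*

*For almost every $\boldsymbol\omega$, the same holds for the smallest mask that is $D$-lossless at $\boldsymbol\omega$.*

*Proof.* Let $w\le N/2$. On the grid, a set $B$ with $|B|\le w$ has $\Omega(|B|^{1-1/d})$ boundary edges [15]. On an expander it has $\Omega(|B|)$ boundary edges. Each removed vertex meets at most $\Delta$ edges, so $f(w)=\Omega(w^{-1/d})$ and $f(w)=\Omega(1)$, respectively. Removing equally spaced hyperplanes gives $f(w)=O(w^{-1/d})$ on the grid. Apply Theorem 1, with $\mathcal T$ spanned by $|0\rangle^{\otimes N}=\psi_D(\mathbf 0)$. ∎

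### 3.2 The Depth Cost of an Arbitrary Mask

Call a cell $(x,l)$ *frozen* if at least one of its two angles lies outside $S$. A *causal path* is a sequence of cells $(x_1,1),\dots,(x_L,L)$ with $x_{l+1}\in\mathcal N[x_l]$. Let $h(S)$ be the largest number of frozen cells on a causal path.

**Theorem 2** (Cancellation of Frozen Gates). *If $D\le L-10h(S)$, then for all $\boldsymbol\omega$ and $\boldsymbol\varphi$ there is $\boldsymbol\theta\in\Theta(S,\boldsymbol\omega)$ with $U_L(\boldsymbol\theta)=U_D(\boldsymbol\varphi)$. In particular, $S$ is $D$-safe.*

The proof is in Appendix C. It is constructive, uses no ancillas and does not need the degree bound. Since $h(S)$ can be computed by dynamic programming, the hypothesis can be checked for any predicted mask.

### 3.3 Random Masks

Let $S_p$ contain each angle independently with probability $p$.

**Theorem 3** (Threshold for Random Freezing). *For every $\eta\in(0,\frac12)$ there are constants $0<p_0<p_1<1$, depending only on $\eta$ and $\Delta$, with the following properties.*

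(a) *If $p\ge p_1$, then with probability at least $1-Ne^{-L}$ the mask $S_p$ is $D$-safe for every $D\le(1-\eta)L$.*

(b) *Let $0<\gamma\le1$, $p\le p_0\gamma$ and $L\le2^N$. With probability at least $1-e^{-N}$, there are an initialization $\boldsymbol\omega\in[-\gamma,\gamma]^P$ and a set of at least $(1-\eta)N$ qubits, both depending on $S_p$, such that these qubits end in $|0\rangle$ for every $\boldsymbol\theta\in\Theta(S_p,\boldsymbol\omega)$.*

(c) *Let $G$ be vertex-transitive, $2\ln N\le L\le2^N$ and $D\le(1-\eta)L$. There is $p_c=p_c(G,L,D)\in(p_0,p_1)$ such that $S_p$ is $D$-safe with probability at most $N^{-c(p_c-p)}$ for $p\le p_c$, and at least $1-N^{-c(p-p_c)}$ for $p\ge p_c$. Here $c>0$ is absolute.*

The proof is in Appendix D. The failure in part (b) is extensive. For the Heisenberg model $H=\sum_{\{x,y\}\in E(G)}(X_xX_y+Y_xY_y+Z_xZ_y)$, every attainable energy is at least $|E(G)|-4\Delta\eta N$. The *largest* eigenvalue of $H$ is $|E(G)|$.

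**Take-away.** On grids, in the range of Corollary 1, a safe structured mask trains a vanishing fraction of the angles, while a safe random mask must train a constant fraction. On expanders, every lossless mask must train a constant fraction, for almost every initialization.

## 4 Conclusion

For exact state preparation, the possible saving from parameter freezing is set by how cheaply the hardware graph can be cut into logarithmic pieces. Random freezing tolerates a constant fraction of arbitrary frozen values, but it becomes unsafe at a constant trainable density. The main remaining question is whether random masks of small constant density also suffer an extensive energy error under a typical uniform initialization.

# Appendix

## A Gates and a Useful Lemma

Since $\mathrm{CZ}^2=I$, two consecutive layers can be written as $(\mathrm{CZ}\,R'\,\mathrm{CZ})\,R$, where $R$ and $R'$ are their rotation parts. We call such a pair a *round*. From now on a *gate* is a rotation $e^{-i\theta Q/2}$ in this rewritten circuit.

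Odd layers consist of *plain* gates, with $Q=X_x$ or $Y_x$. Even layers consist of *dressed* gates, with $Q=X_x\prod_{y\sim x}Z_y$ or $Y_x\prod_{y\sim x}Z_y$. The vertex $x$ is the *centre* of the gate. We use three immediate facts.

- **(F1)** Gates with different centres commute if both are plain or both are dressed.
- **(F2)** Gates commute if their centres are at distance at least 2.
- **(F3)** A gate centred at $x$ commutes with $Z_y$ for every $y\ne x$.

Any sequence of $n$ gates can be run in $n$ fully trainable rounds, with the other angles set to zero. Sequences with disjoint supports can be run in parallel.

**Lemma 1.** *Let $B$ be a connected vertex set, and let $Q$ be a Pauli string of odd weight supported in $B$. Every rotation about $Q$ is a product of $O(|B|)$ gates supported in $\mathcal N[B]$.*

*Proof.* Plain gates give all single-qubit rotations by Euler's decomposition. If the strings $F$ and $Q$ anticommute, then

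$$
e^{i\pi F/4}\,Q\,e^{-i\pi F/4}=iFQ. \tag{1}
$$

Let $x,y,z$ be a path in $B$ with middle vertex $y$. Conjugating a dressed gate at $y$ by plain gates gives rotations about every string whose support is exactly $\mathcal N[y]$. Two such strings that differ precisely at $x,y,z$ anticommute. Up to a phase, every string with support $\{x,y,z\}$ is the product of such a pair. By Eq. (1), rotations about these weight-three strings cost $O(1)$ gates.

Now take a spanning tree of $B$. While the tree has at least three vertices, choose a leaf $x$, its neighbour $y$, and another neighbour $z$ of $y$. Suppose that $Q$ acts nontrivially on $x$.

- If $Q$ is trivial on both $y$ and $z$, apply Eq. (1) with a string $F$ on $\{x,y,z\}$ that differs from $Q$ at $x$. This raises the weight by two and leads to the next case.
- Otherwise choose $F$ with support $\{x,y,z\}$ that agrees with $Q$ at $x$ and anticommutes with it at exactly one of $y,z$. Eq. (1) then clears $x$ and changes the weight by $0$ or $-2$.

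Delete $x$ and repeat. At the end the string has odd weight and lives on at most two vertices, so it has weight one. Reversing the $O(|B|)$ conjugations proves the lemma. ∎

## B Proof for Theorem 1

### B.1 The Upper Bound

Put $w=\lfloor\frac14\log_2L\rfloor<N$. Choose a set $A$ of $f(w)N$ vertices whose removal leaves components of size at most $w$. Let $R$ be the largest even integer not exceeding $\sqrt L$. If $D+R\ge L$, take the full mask. Otherwise train all angles centred in $A$, and all angles in the last $R+D$ layers. This mask has the required size.

**First $L-R-D$ layers.** Set the angles centred in $A$ to zero. These qubits stay in $|0\rangle$, so the controlled-$Z$ gates that touch them act trivially. For every $\boldsymbol\omega$, the resulting state is therefore $|0\rangle_A\otimes\bigotimes_B|\phi_B\rangle$, where $B$ runs over the components.

**Next $R$ layers.** We reset each $|\phi_B\rangle$ to $|0\rangle_B$. This takes $O(2^w)$ Pauli rotations on $B$, by the following standard construction [16]. Rotate the last qubit to $|0\rangle$ by a $Z$ rotation and a $Y$ rotation whose angles depend on the computational basis state of the other qubits. Each of the two is a product of at most $2^{|B|-1}$ commuting Pauli rotations. Then recurse on the remaining qubits.

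Since $G$ is connected, $B$ has a neighbour $a\in A$. If a required string $Q$ has even weight, replace it by $Q\otimes Z_a$. This has the same effect, because $a$ is in $|0\rangle$. By Lemma 1 applied to $B\cup\{a\}$, the reset uses $O(w2^w)$ gates within distance 2 of $B$.

Each of these neighbourhoods meets $O(w)$ others, so the resets can be scheduled in $O(w)$ parallel batches. They need $O(w^22^w)$ layers in total, which is at most $R$ when $L\ge L_0$.

**Last $D$ layers.** The state is now $|0\rangle^{\otimes N}$ up to a phase. Set these layers to $\boldsymbol\varphi$. ∎

### B.2 The Lower Bound

**Complex parameters.** Up to a scalar, a gate with generator $Q$ equals $\Pi^++z\Pi^-$, where $\Pi^\pm=(I\pm Q)/2$ and $z=e^{i\theta}$. We allow all $z\in\mathbb C^*$ and regard states as points of projective space. Closures and dimensions refer to the Zariski topology over $\mathbb C$.

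Split the circuit into $2L$ steps, four per round. Step $k$ is a family $\mathcal F_k$ of $N$ commuting gates of one type. Let $v_k(\mathbf z)$ be the state after step $k$.

Let $\mathcal Z$ be any irreducible component of the solution set

$$
\Sigma=\{\mathbf z\in(\mathbb C^*)^P: v_{2L}(\mathbf z)\in\mathbb P(\mathcal T)\},
$$

and let $e$ be its codimension. Steps 1–3 below bound $e$ from below, and Step 4 deduces the theorem.

We need one piece of notation. For a set $A$ of commuting gates and an irreducible closed set $V$ of states, let $\langle A\rangle V$ be the closure of the set obtained by applying the gates of $A$, with all parameter values, to $V$. It is irreducible. Adding one more commuting gate leaves it unchanged if that gate preserves it, and otherwise raises its dimension by exactly one.

**Step 1: some round changes few dimensions.** Let $V_k$ be the closure of $v_k(\mathcal Z)$. Put

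$$
\widetilde V_k=\langle\mathcal F_k\rangle V_{k-1}=\langle\mathcal F_k\rangle V_k,\qquad a_k=\dim\widetilde V_k-\dim V_{k-1},\qquad b_k=\dim\widetilde V_k-\dim V_k .
$$

Let $\delta_k$ be the dimension of the projection of $\mathcal Z$ to the coordinates of the first $k$ steps, and put $\kappa_k=N-(\delta_k-\delta_{k-1})$. Then $\sum_k\kappa_k=e$. We claim that

$$
b_k\le\kappa_k. \tag{2}
$$

Let $W\subseteq V_{k-1}\times(\mathbb C^*)^N$ be the closure of the set of pairs $(v_{k-1}(\mathbf z),\mathbf z_k)$ with $\mathbf z\in\mathcal Z$, where $\mathbf z_k$ denotes the coordinates of step $k$. On $\mathcal Z$, these coordinates have transcendence degree $N-\kappa_k$ over the field generated by the earlier coordinates. That field contains the function field of $V_{k-1}$. Hence

$$
\dim W\ge\dim V_{k-1}+N-\kappa_k .
$$

The action map $V_{k-1}\times(\mathbb C^*)^N\to\widetilde V_k$ has generic fibre dimension $N-a_k$. The local dimension of the fibre through $(v,\mathbf s)$ does not depend on $\mathbf s$, because translating $\mathbf s$ composes the map with an automorphism of $\widetilde V_k$. So it equals $N-a_k$ on $O\times(\mathbb C^*)^N$ for some dense open $O\subseteq V_{k-1}$.

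The variety $W$ projects densely to $V_{k-1}$, so it meets this open set. Its image under the action map is dense in $V_k$. Therefore

$$
\dim V_k\ge\dim W-(N-a_k)\ge\dim\widetilde V_k-\kappa_k,
$$

which proves Eq. (2).

We also have $\sum_k(a_k-b_k)=\dim V_{2L}\le g$. Thus $\sum_k(a_k+b_k)\le2e+g$. Among the $L/2$ rounds, choose one for which the sum $K$ of $a_k+b_k$ over its four steps satisfies

$$
K\le 2(2e+g)/L. \tag{3}
$$

Relabel its steps $1,\dots,4$, so that $V_0$ now denotes the variety at the start of this round.

**Step 2: a small variety is invariant under most gates.** Adding gates greedily gives $A_k\subseteq\mathcal F_k$ with $|A_k|=b_k$ and $\langle A_k\rangle V_k=\widetilde V_k$. In particular $V_{k-1}\subseteq\langle A_k\rangle V_k$.

Let $\mathcal F_k'$ consist of the gates in $\mathcal F_k$ that commute with every gate in $A_1\cup A_2\cup A_3$. Moving these gates past the sets $A_i$ gives

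$$
\langle\mathcal F_k'\rangle V_0\subseteq\langle A_1\rangle\cdots\langle A_{k-1}\rangle\widetilde V_k .
$$

Since $\dim V_i-\dim V_{i-1}=a_i-b_i$, it follows that

$$
\dim\langle\mathcal F_k'\rangle V_0\le\sum_{i<k}b_i+\dim V_{k-1}+a_k=\dim V_0+\sum_{i\le k}a_i\le\dim V_0+K. \tag{4}
$$

Choose a maximal set $A\subseteq\bigcup_k\mathcal F_k'$ of pairwise commuting gates such that

$$
\dim\langle A\rangle V_0=\dim V_0+|A| .
$$

Every subset of $A$ has the same property, since the gates commute and each adds at most one dimension. Eq. (4) then gives $|A\cap\mathcal F_k'|\le K$, so $|A|\le4K$. Put $V^*=\langle A\rangle V_0$. Since also $|A|\le4N$,

$$
\dim V^*\le P+4N\le4LN. \tag{5}
$$

Mark the centres of the gates in $A\cup A_1\cup A_2\cup A_3$. At most $5K$ vertices are marked. By (F2) and the maximality of $A$, every gate centred at distance at least 2 from all marked vertices preserves $V^*$.

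Let $\Lambda$ be the set of vertices within distance 2 of a marked vertex, so that $|\Lambda|\le5K(\Delta^2+1)$. For each component $B$ of $G-\Lambda$, all gates centred in $\mathcal N[B]$ preserve $V^*$. By Lemma 1, so do all rotations about odd-weight strings supported in $B$. This invariance extends to complex parameters, because the unit circle is Zariski dense in $\mathbb C^*$.

**Step 3: the components are small.** For $x\notin\Lambda$, let the parameter of the gate generated by $X_x$ tend to $0$ or to $\infty$. Since $V^*$ is closed, it contains $(I\pm X_x)v$ whenever it contains $v$ and this vector is nonzero. At least one sign always gives a nonzero vector. Repeating this for all $x\notin\Lambda$ gives $v^*\in V^*$ in which every qubit outside $\Lambda$ is in an eigenstate of $X$.

Consider the strings $Z_J=\prod_{x\in J}Z_x$, where $J$ is a subset of odd size of some component. The vectors $Z_Jv^*$ are orthogonal to each other and to $v^*$. They are tangent to the orbit of $v^*$ under the rotations about the $Z_J$, and this orbit lies in $V^*$. By Eq. (5),

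$$
\sum_B2^{|B|-1}\le4LN .
$$

Let $w=\lceil4\log_2L\rceil\ge4$. For $n>w$ we have $n\le2^{n/2}\le2L^{-2}\cdot2^{n-1}$. So the components with more than $w$ vertices contain at most $8N/L$ vertices in total. Removing them together with $\Lambda$ shows that

$$
f(w)N\le5K(\Delta^2+1)+8N/L .
$$

Multiply by $2L$ and use Eq. (3). This gives $f(w)P\le20(\Delta^2+1)(2e+g)+16N$, and hence

$$
e\ge\frac{f(w)P}{40(\Delta^2+1)}-N-g. \tag{6}
$$

**Step 4: almost every initialization.** Let $|S|$ be smaller than the right side of Eq. (6). The projection of $\Sigma$ to the coordinates outside $S$ has dimension less than $P-|S|$, so a nonzero polynomial vanishes on it. Consequently, the $\boldsymbol\omega$ for which $\Theta(S,\boldsymbol\omega)$ contains a solution form a set of measure zero. There are finitely many sets $S$, and the theorem follows. ∎

## C Proof for Theorem 2

Write $h=h(S)$. We keep a heap of operators that still have to be undone, and each unfrozen cell undoes at most one of them.

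**Heaps.** A *piece* at position $(x,n)$, with level $n\in\mathbb Z$, is an operator $\mathrm{RX}(a)\mathrm{RY}(b)$ centred at $x$. It is plain if $n$ is even and dressed if $n$ is odd. An unfrozen cell of the same centre and kind can apply its inverse.

A *heap* is a finite set of pieces at distinct positions. Its *value* is their product, with higher levels on the left. By (F1), the order within a level is irrelevant.

Define a height function by $u_0(x)=D+4h$ and

$$
m_l(x)=\max_{y\in\mathcal N[x]}u_{l-1}(y),\qquad
u_l(x)=\begin{cases}m_l(x)-1,&(x,l)\text{ unfrozen},\\ m_l(x)+5,&(x,l)\text{ frozen}.\end{cases}
$$

The parity of $m_l(x)$ is that of $l-1$, so pieces at level $m_l(x)$ are of the same kind as layer $l$. Unrolling the recursion along a causal path gives

$$
u_L(x)\le D+4h-L+6h\le0. \tag{7}
$$

**Choice of angles.** Start from any heap in levels $1,\dots,D+4h$, and call its value $\Omega$. In layer $l$, treat each vertex $x$ as follows.

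- If $(x,l)$ is unfrozen, apply the inverse of the piece at $(x,m_l(x))$ and delete that piece. If there is no such piece, use zero angles.
- If $(x,l)$ is frozen, leave both of its angles at their initial values. Insert its RX gate at level $m_l(x)+2$ and its RY gate at level $m_l(x)+4$.

By induction, after layer $l$ all pieces centred at $x$ have level at most $u_l(x)$. We claim that the value of the heap is then the product of the first $l$ layers times $\Omega$.

Indeed, before layer $l$ every piece above level $m_l(x)$ is centred at distance at least 2 from $x$. By (F2), the operator of cell $(x,l)$ commutes with all of these pieces. By (F1), it also commutes with the pieces at other centres in level $m_l(x)$, and with the other operators of layer $l$. It can therefore be moved down the product, where it either cancels the deleted piece or occupies the two new positions. This proves the claim.

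**The remaining pieces.** By Eq. (7), all initial pieces are eventually deleted. So

$$
U_L(\boldsymbol\theta)\,\Omega=F, \tag{8}
$$

where $F$ is the value of the surviving pieces, all of which come from frozen cells. Which pieces survive depends only on the height function. Hence $F$ depends on $S$ and $\boldsymbol\omega$, but not on the initial heap. If two survivors do not commute, the later gate has the higher level, so $F$ is their product in circuit order.

**The initial heap.** The operator $F$ is also the value of a heap in levels $1,\dots,4h$. To build it, go through the layers in order. Place the survivors of cell $(x,l)$ in the two lowest positive levels of the correct parity that lie above all pieces placed in $\mathcal N[x]$ by earlier layers. Each frozen cell adds at most four levels. By induction, the height at $x$ after layer $l$ is at most four times the number of frozen cells on some causal path ending at $(x,l)$.

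On top of this heap, put the inverse of layer $k$ of $U_D(\boldsymbol\varphi)$ at level $D+4h+1-k$, for $k=1,\dots,D$. These levels have the correct parities. Use the result as the initial heap. Then $\Omega=U_D(\boldsymbol\varphi)^{-1}F$, and Eq. (8) gives $U_L(\boldsymbol\theta)=U_D(\boldsymbol\varphi)$. ∎

## D Proof for Theorem 3

### D.1 The Safe Phase

There are at most $N(\Delta+1)^L$ causal paths. Cells are frozen independently, each with probability at most $2(1-p)$. Hence

$$
\Pr\big[h(S_p)>\eta L/10\big]\le N(\Delta+1)^L\,2^L\,\big(2(1-p)\big)^{\eta L/10}.
$$

This is at most $Ne^{-L}$ when $p$ exceeds a suitable constant $p_1<1$. Theorem 2 gives part (a). ∎

### D.2 The Jammed Phase

We choose the frozen angles so that they carry most qubits around the trainable gates. Below, $C$ denotes constants that depend only on $\Delta$.

**Exchange gadgets.** For an edge $\{x,y\}$, choose a third vertex $z$ adjacent to $x$ or $y$. The unitary

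$$
\exp\big(\tfrac{i\pi}4X_xX_yZ_z\big)\exp\big(\tfrac{i\pi}4Y_xY_yZ_z\big)
$$

acts as iSWAP or its inverse on $x,y$, according to the value of $Z_z$. It therefore exchanges $Z_x$ and $Z_y$ and fixes every other $Z$ operator.

By Lemma 1, this unitary is a product of $O(1)$ gates supported within distance 2 of the edge. After splitting each gate into equal parts, it can be run up to a phase in $J=O(1/\gamma)$ rounds, with all angles in $[-\gamma,\gamma]$.

Divide the circuit into $T=\lfloor L/(2J)\rfloor$ stages of $J$ rounds, followed by a shorter, possibly empty, stage $T+1$. Colour the edges of $G$ with $\chi=O(1)$ colours so that edges of one colour are at distance at least 5. Assign the colours cyclically to stages $1,\dots,T$.

**The network.** For each vertex $x$, draw a *wire* from a common source to a common sink. It consists of arcs $(x,0),\dots,(x,T)$, with one node for each of the stages $1,\dots,T$. If $\{x,y\}$ has the colour of stage $\tau$, merge the two nodes of $x$ and $y$ at that stage.

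Call the arc $(x,\tau)$ *bad* if stage $\tau+1$ contains a trainable gate centred within distance 4 of $x$. Give bad arcs capacity zero, and all other arcs capacity one.

Suppose that the network has $k$ arc-disjoint directed paths from source to sink that avoid bad arcs. At a merged node, either all of these paths keep their wires or all of them switch. Where they switch, set the frozen angles to run the exchange gadget. Set every other initial angle to zero.

Within a stage, the gadgets in use have disjoint supports, and no trainable gate meets these supports. No trainable gate is centred at a vertex occupied by a path. By (F3), the condition $Z=+1$ is thus transported along each path, whatever the trainable angles are. So $k$ fixed output qubits are in $|0\rangle$. By the integral max-flow min-cut theorem, it suffices to show that every cut has capacity at least $(1-\eta)N$.

**Minimal cuts are connected.** For an edge $\{x,y\}$ of $G$, the two wires meet at the source, at the sink and at their merged nodes. Between consecutive meetings they form a cycle of at most $2\chi$ arcs, which we call a *lens*. Each arc lies in at most $\Delta$ lenses.

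The lenses generate the cycle space over $\mathbb F_2$ of the underlying undirected graph. To see this, take a subgraph in which all degrees are even. At a merged node, it uses an odd number of the two incident arcs of one wire exactly when it does so for the other wire. Adding all earlier lenses of that edge corrects both parities and changes no others. After these corrections the subgraph is a union of an even number of whole wires. The sum of all lenses of an edge is the union of its two wires, and $G$ is connected, so the claim follows.

Call two arcs *close* if they lie in a common lens. Following [14], an inclusion-minimal undirected cut $\Gamma$ is connected under this relation. Indeed, a connected component of $\Gamma$ meets each lens either exactly as $\Gamma$ does or not at all, hence in an even number of arcs. It is therefore orthogonal to the cycle space and is itself a cut. By minimality it equals $\Gamma$.

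**Counting cuts.** There are at most $NL\,C^n$ connected sets of $n$ arcs. Fix one of them. Its bad arcs are determined by at most $Cn$ pairs (vertex, stage). Each pair contains a trainable gate independently, with probability at most $Cp/\gamma$, and affects at most $C$ arcs. So the set has at least $\eta n$ bad arcs with probability at most

$$
2^{Cn}(Cp/\gamma)^{\eta n/C}.
$$

For $p\le p_0\gamma$ with $p_0$ small enough, a union bound shows that every connected set of $n\ge N$ arcs has fewer than $\eta n$ bad arcs, except with probability

$$
NL\sum_{n\ge N}e^{-4n}\le e^{-N}.
$$

Assume that this event holds. Let $R$ be any set of nodes containing the source but not the sink. Let $R_0$ be the undirected component of the source in $R$. Let $R_1$ be the complement of the component of the sink in the complement of $R_0$.

Both $R_1$ and its complement are connected, so the arcs between them form a minimal cut $\Gamma$. Every arc directed out of $R_1$ is also directed out of $R$. Each wire leaves $R_1$ once more than it enters. With $n=|\Gamma|$, we thus have $n\ge N$, and exactly $(n+N)/2$ arcs leave $R_1$. The capacity of $R$ is therefore at least

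$$
\frac{n+N}2-\eta n\ge(1-\eta)N .
$$

This proves part (b). ∎

### D.3 Sharpness

We use the symmetry argument of Friedgut and Kalai [17]. Let $\pi(p)$ be the probability that $S_p$ is $D$-safe. This event is increasing in the mask and invariant under the automorphisms of $G$.

The depth-$D$ ansatz prepares $|1\rangle^{\otimes N}$ up to a phase. So part (b) with $\gamma=1$ gives $\pi(p_0)\le e^{-N}$. Part (a) gives $\pi(p_1)\ge1-1/N$. Choose $p_c\in(p_0,p_1)$ with $\pi(p_c)=\frac12$.

Let $I_j(p)$ be the probability that coordinate $j$ is pivotal, and let $I=\max_jI_j$. For any increasing event, Russo's formula and Talagrand's inequality [18] state that

$$
\pi'(p)=\sum_jI_j(p),\qquad \pi'(p)\ge c_0\,\pi(1-\pi)\ln(1/I),
$$

where $c_0>0$ is absolute. By vertex-transitivity, the first identity gives $\pi'\ge NI$.

Use this bound when $I\ge N^{-1/2}$, and Talagrand's bound otherwise. In both cases $\pi'\ge c\,\pi(1-\pi)\ln N$. Integrating the derivative of $\ln\frac{\pi}{1-\pi}$ from $p_c$ proves part (c). ∎

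## E Limitations

Theorem 1(b) concerns exact preparation. Below its bound, the optimal energy is almost surely strictly above the ground energy, but we do not bound the size of the gap. When the initial angles are small, approximate preparation may need far fewer trainable angles.

Theorem 3(b) gives an extensive error, but its initialization depends on the mask. It shows that sparse random masks are unsafe. It does not show that they fail at typical initializations on grids.

The constructions give explicit angles for a given target circuit and do not imply that gradient descent finds them. The constants are not optimized, and the theorems do not certify the masks used at the small system sizes of [1].
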